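\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hbx}{\hat{\mathbf{x}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\mathrm{diag}}

\title{A Short Proof of Fast Distributed Nash Equilibrium Seeking\\
in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of both convergence theorems of Tatarenko and
Nedi\'c for their Accelerated Direct Method: the sublinear rate of the gap
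function in monotone games, and the geometric rate in restricted strongly
monotone games. We compare the players' estimates with the joint action they
are about to play. A single residual then controls the errors due to
communication, projection and extrapolation, and each theorem follows in a few
lines from the same one-step inequality. The argument admits a wider range of
parameters and gives a smaller contraction factor.
\end{abstract}

\section{INTRODUCTION}

In a game played over a network, a player's cost may depend on actions that the
player cannot observe. Distributed algorithms therefore let each player keep an
estimate of the joint action, average it with the estimates of its neighbors,
and take a gradient step in its own variable. Their analysis meets a well-known
obstacle: even if the pseudo-gradient of the game is monotone, its extension to
the space of estimates need not be.

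Several ways around this obstacle are known. The works \cite{KNS,SP} use
diminishing step sizes and treat disagreement as a perturbation. The paper
\cite{TSN} obtains a geometric rate by adding a consensus term to the game
mapping. For gradient play in strongly monotone games, Bianchi and Grammatico
\cite{BG} give a short contraction argument. It splits the estimates into their
average and the deviation from it, and bounds the norm of a $2\times2$ matrix.
It covers neither extrapolation nor merely monotone games.

Tatarenko and Nedi\'c \cite{TN} study a distributed version of the operator
extrapolation method of \cite{KLL}. They prove the rate $O(k^{-1/2+\epsilon})$
for the gap function in monotone games \cite[Theorem~1]{TN}, and a geometric
rate in restricted strongly monotone games \cite[Theorem~2]{TN}. The second
result first appeared in \cite{TN24}, and we know of no other proofs of these
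theorems. The analysis in \cite{TN} begins with a weighted telescoping estimate
for the extrapolation terms. It then follows the average and the deviation
separately, which produces coupled conditions on auxiliary parameter sequences.
These conditions are verified asymptotically in the monotone case, and by
comparing two contraction factors in the other case.

We prove both theorems without these steps. The idea is to apply monotonicity
at the \emph{next joint action}, rather than at the average of the estimates.
The distance from the mixed estimates to that action is paid for by averaging
and projection alone (Lemma~\ref{lem:step}). The same distance, at two
consecutive times, bounds the entire error in the search direction. Young's
inequality now gives a one-step estimate (Proposition~\ref{prop:main}), from
which both rates follow. No result of \cite{TN} is used.

The tools are standard. Estimates are measured against true actions in the
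continuous-time leader-following scheme of \cite{YH}. Keeping the previous
residual in a Lyapunov function is customary for extrapolated methods
\cite{Popov,MT}, and averaging the iterates in monotone problems goes back at
least to \cite{Bruck}. Our contribution is the choice of residual and the
resulting proof.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix, $\mathcal P_\Om$ for the projection onto $\Om$, and $\one$ for the
all-ones vector. For $x\in\R^n$, the matrix $\bc(x)=\one x^T$ has every row
equal to $x$, so $\|\bc(x)\|=\sqrt n\|x\|$. A matrix $\by\in\R^{n\times n}$ has
rows $y_{(i)}$, diagonal $\di(\by)\in\R^n$, and orthogonal components
$\by_{\parallel}=\frac1n\one\one^T\by$ and $\by_\perp=\by-\by_{\parallel}$.

\section{Convex Games over a Communication Graph}

There are $n$ players. Player $i$ has an action set $\Om_i\subseteq\R$ and a
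cost $J_i:\R^n\to\R$.\footnote{As in \cite{TN}, actions are scalar only to
lighten the notation. For vector actions, read matrix entries as blocks and
intervals as convex sets.} Let $\Om=\Om_1\times\dots\times\Om_n$, and let $F$
be the pseudo-gradient, with components $F_i=\partial J_i/\partial x_i$.

\begin{assumption}\label{as:convex}
Each $\Om_i$ is nonempty, closed and convex. Each $J_i$ is convex and
continuously differentiable as a function of $x_i$.
\end{assumption}

The Nash equilibria are then the points $x^*\in\Om$ that satisfy the
first-order condition
\begin{equation}\label{eq:NE}
\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\Om .
\end{equation}

\begin{assumption}\label{as:bounded}
The set $\Om$ has a finite diameter $D$.
\end{assumption}

Fix a product of intervals $B$ that contains $\Om$ and the players' initial
estimates, for instance $B=\R^n$.

\begin{assumption}\label{as:Lip}
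There is $L>0$ such that $|F_i(y)-F_i(z)|\le L\|y-z\|$ for all $i$ and all
$y,z\in B$.
\end{assumption}

\begin{remark}\label{rem:Lip}
In \cite{TN}, $F_i$ has Lipschitz constants $L_i$ in $x_i$ and $L_{-i}$ in the
other variables. These give the inequality above, with
$L=\max_i(L_i^2+L_{-i}^2)^{1/2}$, on the strip $S_i=\{y:y_i\in\Om_i\}$. If the
initial estimates lie in $\Om$, Assumption~\ref{as:Lip} follows with $B=\Om$.
Otherwise the mixed estimates may leave the strips. The proof of
\cite[Proposition~1]{TN} applies the Lipschitz bound at those points too, and
the set $B$ makes this use explicit. The appendices settle what happens if the
bound is assumed on the strips only: the monotone theorem remains true, while
the geometric bound can fail.
\end{remark}

\begin{assumption}\label{as:W}
The mixing matrix $W$ of the communication graph is nonnegative and symmetric,
$W\one=\one$, and its second largest singular value satisfies $\sigma<1$.
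\end{assumption}

The condition $\sigma<1$ is the form in which connectivity is used in
\cite{TN}. For every matrix $\by$ we have
\begin{equation}\label{eq:W}
(W\by)_{\parallel}=\by_{\parallel},\qquad
\|(W\by)_\perp\|\le\sigma\|\by_\perp\| .
\end{equation}
The network will enter our estimates through the constant
\[
\delta=\frac{1-\sigma^2}{n}\in(0,1].
\]

We consider two cases. In the first, $F$ is \emph{monotone}:
\begin{equation}\label{eq:mon}
\langle F(y)-F(x),y-x\rangle\ge0\qquad\text{for all }x,y\in\Om .
\end{equation}
Progress is then measured by the gap function
$g(y)=\max_{x\in\Om}\langle F(x),y-x\rangle$. In the second, $F$ is
\emph{restricted strongly monotone} with respect to a Nash equilibrium $x^*$:
\begin{equation}\label{eq:rsm}
\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\text{for all }x\in\Om ,
\end{equation}
where $0<\mu\le L$. The paper \cite{TN} requires these conditions on all of
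$\R^n$. The bound $\mu\le L$ is no restriction, as one sees by testing the
inequality at a point that differs from $x^*$ in one coordinate.

\section{The Algorithm}

Row $i$ of the matrix $\bx^k\in\R^{n\times n}$ is player $i$'s estimate at time
$k$, and $x^k=\di(\bx^k)$ is the joint action. We collect the partial gradients
at the local estimates in the vector
\[
f(\by)=\big(F_1(y_{(1)}),\dots,F_n(y_{(n)})\big)^T,
\qquad\text{so that}\qquad f(\bc(x))=F(x).
\]
The Accelerated Direct Method \cite[Algorithm~1]{TN} starts from any $\bx^0$
with $x^0\in\Om$ and sets $\bx^1=\hbx^0=W\bx^0$. Given step sizes $\alpha_k>0$
and extrapolation parameters $\lambda_k$, it computes for $k\ge1$
\begin{equation}\label{eq:alg}
\begin{aligned}
\hbx^k&=W\bx^k,\\
v^k&=f(\hbx^k)+\lambda_k\big(f(\bx^k)-f(\hbx^{k-1})\big),\\
x^{k+1}&=\mathcal P_\Om\big\{\di(\hbx^k)-\alpha_kv^k\big\}.
\end{aligned}
\end{equation}
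The matrix $\bx^{k+1}$ is $\hbx^k$ with its diagonal replaced by $x^{k+1}$.

Every new entry in column $j$ is either a convex combination of earlier entries
of that column or a point of $\Om_j$. Hence all rows of $\bx^k$ and $\hbx^k$
stay in $B$. For matrices with rows in $B$, Assumption~\ref{as:Lip} applied row
by row gives
\begin{equation}\label{eq:Lip}
\|f(\by)-f(\bz)\|\le L\|\by-\bz\| .
\end{equation}

\section{Analysis}

The analysis rests on the residual
\[
s_k=\|\hbx^k-\bc(x^{k+1})\|\quad(k\ge1),\qquad s_0=0 .
\]
The matrix $\hbx^k-\bx^{k+1}$ is diagonal, while $\bx^{k+1}-\bc(x^{k+1})$
vanishes on the diagonal. Therefore
\begin{equation}\label{eq:s}
s_k^2=\|\hbx^k-\bx^{k+1}\|^2+\|\bx^{k+1}-\bc(x^{k+1})\|^2\qquad(k\ge1).
\end{equation}
The following lemma uses no property of the directions $v^k$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:convex} and~\ref{as:W}, for all $k\ge1$ and
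$x\in\Om$,
\[
\|\bx^{k+1}-\bc(x)\|^2+\delta s_k^2+2\alpha_k\langle v^k,x^{k+1}-x\rangle
\le\|\bx^k-\bc(x)\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\hat x=\di(\hbx^k)$, $d=\|x^{k+1}-\hat x\|$ and $p=\|\bx^k_\perp\|$. We
use, in turn, the optimality condition for the projection, the fact that
$\hbx^k$ and $\bx^{k+1}$ agree off the diagonal, and \eqref{eq:W}:
\begin{align*}
2\alpha_k\langle v^k,x^{k+1}-x\rangle
&\le2\langle\hat x-x^{k+1},x^{k+1}-x\rangle
 =\|\hat x-x\|^2-\|x^{k+1}-x\|^2-d^2\\
&=\|\hbx^k-\bc(x)\|^2-\|\bx^{k+1}-\bc(x)\|^2-d^2\\
&\le\|\bx^k-\bc(x)\|^2-\|\bx^{k+1}-\bc(x)\|^2-\big[(1-\sigma^2)p^2+d^2\big].
\end{align*}
It remains to show that the bracket is at least $\delta s_k^2$. Any matrix
$\by=[y_{ij}]$ satisfies
\[
\|\by-\bc(\di(\by))\|^2=\sum_j\sum_i(y_{ij}-y_{jj})^2
\le\sum_j\sum_{i<l}(y_{ij}-y_{lj})^2=n\|\by_\perp\|^2 .
\]
Thus $s_k\le\|\hbx^k-\bc(\hat x)\|+\sqrt n\,d\le\sqrt n\,(\sigma p+d)$. By the
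Cauchy--Schwarz inequality,
\[
s_k^2\le n\Big(\frac{\sigma^2}{1-\sigma^2}+1\Big)\big[(1-\sigma^2)p^2+d^2\big]
=\frac1\delta\big[(1-\sigma^2)p^2+d^2\big].\qedhere
\]
\end{proof}

Next we replace $v^k$ by the true pseudo-gradient $F(x^{k+1})$. Define
\[
V_k(x)=\|\bx^k-\bc(x)\|^2+\frac\delta4s_{k-1}^2,
\qquad\text{so that}\qquad V_1(x)=\|\bx^1-\bc(x)\|^2 .
\]

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{as:convex}, \ref{as:Lip} and~\ref{as:W}, for all $k\ge1$
and $x\in\Om$,
\begin{equation}\label{eq:main}
V_{k+1}(x)+\frac\delta2s_k^2+2\alpha_k\langle F(x^{k+1}),x^{k+1}-x\rangle
\le V_k(x)+\frac{4(1+\lambda_k^2)L^2\alpha_k^2}{\delta}\|x^{k+1}-x\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\|\bx^k-\hbx^{k-1}\|\le s_{k-1}$, by \eqref{eq:s} if $k\ge2$ and by
the initialization if $k=1$. Since $F(x^{k+1})=f(\bc(x^{k+1}))$, the bound
\eqref{eq:Lip} gives
\[
\|v^k-F(x^{k+1})\|\le L\,(s_k+|\lambda_k|s_{k-1}).
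\]
Applying $2st\le\frac\delta4s^2+\frac4\delta t^2$ to each of the two terms, we
get
\[
2\alpha_k\langle F(x^{k+1})-v^k,x^{k+1}-x\rangle
\le\frac\delta4(s_k^2+s_{k-1}^2)
+\frac{4(1+\lambda_k^2)L^2\alpha_k^2}{\delta}\|x^{k+1}-x\|^2 .
\]
Adding this to the inequality of Lemma~\ref{lem:step} gives \eqref{eq:main}.
\end{proof}

\subsection{Monotone Case}

For weights $\theta_t>0$, consider the averaged joint action
\[
\bar x^k=\frac{\sum_{t=1}^k\theta_t\alpha_tx^{t+1}}{\sum_{t=1}^k\theta_t\alpha_t}.
\]

\begin{theorem}\label{th:mon}
Suppose that Assumptions~\ref{as:convex}--\ref{as:W} and \eqref{eq:mon} hold,
that $|\lambda_t|\le\Lambda$ for all $t$, and that $\{\theta_t\}$ is
nonincreasing. Let $R=\max_{x\in\Om}\|\bx^1-\bc(x)\|$ and
$M=4(1+\Lambda^2)L^2D^2/\delta$. Then, for all $k\ge1$,
\begin{equation}\label{eq:gap}
g(\bar x^k)\le
\frac{\theta_1R^2+M\sum_{t=1}^k\theta_t\alpha_t^2}{2\sum_{t=1}^k\theta_t\alpha_t}.
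\end{equation}
In particular, if $\alpha_t=A(t+1)^{-a}$ and $\theta_t=(t+1)^{-b}$ with $A>0$,
$a>1/2$, $b>0$ and $a+b<1$, then
\[
g(\bar x^k)=O\left(\frac1{(k+1)^{1-a-b}}\right).
\]
\end{theorem}

\begin{proof}
Let $x\in\Om$. Since $x^{t+1}\in\Om$, relations \eqref{eq:main} and
\eqref{eq:mon} yield
\begin{equation}\label{eq:monstep}
2\alpha_t\langle F(x),x^{t+1}-x\rangle\le V_t(x)-V_{t+1}(x)+M\alpha_t^2 .
\end{equation}
Multiply by $\theta_t$ and sum over $t\le k$. As
$\theta_t(V_t-V_{t+1})\le\theta_tV_t-\theta_{t+1}V_{t+1}$, the terms with $V$
contribute at most $\theta_1V_1(x)\le\theta_1R^2$. Maximizing over $x$ proves
\eqref{eq:gap}. For the stated parameters the numerator is bounded, because
$2a+b>1$. The denominator is at least $2Ak(k+1)^{-a-b}\ge A(k+1)^{1-a-b}$.
\end{proof}

Theorem~1 of \cite{TN} is the case $\lambda_t=(t/(t+1))^{a+b}$, and its upper
bound on $A$ turns out to be unnecessary.\footnote{The relation
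$\theta_{t+1}\alpha_{t+1}\lambda_{t+1}=\theta_t\alpha_t$ used in the proof in
\cite{TN} corresponds to the reciprocal of this $\lambda_t$.
Theorem~\ref{th:mon} covers both choices.} The choice $a=(1+\epsilon)/2$,
$b=\epsilon/2$ gives the rate $O(k^{-1/2+\epsilon})$. The usual uniform
averaging removes the $\epsilon$.

\begin{corollary}\label{cor:mon}
Suppose that Assumptions~\ref{as:convex}--\ref{as:W} and \eqref{eq:mon} hold,
$\{\lambda_t\}$ is bounded, and $\alpha_t=A/\sqrt{t+1}$ with $A>0$. Then
$g\big(\frac1k\sum_{t=1}^kx^{t+1}\big)=O(k^{-1/2})$.
\end{corollary}

\begin{proof}
The estimates stay in the smallest admissible set $B$, which is bounded. Hence
$V_t(x)\le\bar V$ for a constant $\bar V$, all $t$ and all $x\in\Om$. Divide
\eqref{eq:monstep} by $\alpha_t$ and sum by parts. Since $1/\alpha_t$
increases, the gap is at most
$\big(\bar V/\alpha_k+M\sum_{t=1}^k\alpha_t\big)/(2k)=O(k^{-1/2})$.
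\end{proof}

\subsection{Restricted Strongly Monotone Case}

Here the last term of \eqref{eq:main} is absorbed by the left-hand side, so
$\Om$ may be unbounded. Let $\bx^*=\bc(x^*)$.

\begin{theorem}\label{th:str}
Suppose that Assumptions~\ref{as:convex}, \ref{as:Lip}, \ref{as:W} and
\eqref{eq:rsm} hold. If $\alpha_k=\alpha\le\mu\delta/(16L^2)$ and
$|\lambda_k|\le1$ for all $k$, then
\[
\|\bx^{k+1}-\bx^*\|^2\le\Big(1+\frac{\alpha\mu}{n}\Big)^{-k}\|\bx^1-\bx^*\|^2
\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Write $V_k=V_k(x^*)$ and $r=\|x^{k+1}-x^*\|$. By \eqref{eq:NE} and
\eqref{eq:rsm}, $\langle F(x^{k+1}),x^{k+1}-x^*\rangle\ge\mu r^2$. Since
$8L^2\alpha^2/\delta\le\alpha\mu/2$, inequality \eqref{eq:main} gives
\[
V_k-V_{k+1}\ge\frac\delta2s_k^2+\frac32\alpha\mu r^2 .
\]
On the other hand, \eqref{eq:s} and the triangle inequality give
\[
V_{k+1}\le(s_k+\sqrt n\,r)^2+\frac\delta4s_k^2\le4s_k^2+\frac32nr^2 .
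\]
As $\mu\le L$, we have $4\alpha\mu/n\le\delta/2$. Therefore
$V_k-V_{k+1}\ge\frac{\alpha\mu}{n}V_{k+1}$, and the claim follows by induction.
\end{proof}

We now recover Theorem~2 of \cite{TN} with its exact constants. Put
$w=\|I-W\|^2$ and
\[
g_1=\frac{n\mu(1-\sigma^2)}{4(\mu+2nL)^2(1+w)},\qquad
q=1-\sqrt{1-4L^2\alpha^2},\qquad
\epsilon(\alpha)=\frac{2\mu\alpha/n-(1+w)q}{2+wq}.
\]
The step size in that theorem is the minimum of $g_1$ and three other positive
numbers. Only the bound $g_1$ is needed.

\begin{corollary}\label{cor:str}
Suppose that Assumptions~\ref{as:convex}, \ref{as:Lip}, \ref{as:W} and
\eqref{eq:rsm} hold. Let $\alpha_k=\alpha\in(0,g_1]$ and
$\lambda_k=1/(1+\epsilon(\alpha))$. Then $\epsilon(\alpha)>0$ and
\begin{equation}\label{eq:TN}
\|\bx^{k+1}-\bx^*\|^2\le\frac{8+4wq}{(1+\epsilon(\alpha))^{k-1}}\|\bx^1-\bx^*\|^2
\qquad\text{for all }k\ge1 .
\end{equation}
\end{corollary}

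\begin{proof}
We have $\alpha\le g_1\le\mu\delta/(16L^2(1+w))$. Hence $2L\alpha<1$ and
\[
0\le(1+w)q\le4(1+w)L^2\alpha^2\le\frac{\alpha\mu}{4n}.
\]
It follows that $0<\epsilon(\alpha)\le\alpha\mu/n$ and $0<\lambda_k<1$. So
Theorem~\ref{th:str} applies, and its bound implies \eqref{eq:TN}.
\end{proof}

\begin{remark}
With $\gamma=L/\mu$, the largest step size in Theorem~\ref{th:str} gives the
factor $\big(1+\frac{1-\sigma^2}{16\gamma^2n^2}\big)^{-k}$. This is the
dependence on $\gamma$ and $n$ stated in \cite[Corollary~2]{TN}. For
$\lambda_k=0$ and strongly monotone $F$, a rate of this order can also be
derived from \cite[Theorem~1]{BG}.
\end{remark}

\section{Conclusion}

Both convergence theorems for the Accelerated Direct Method follow from the
one-step inequality \eqref{eq:main}. Since this inequality involves $F$ only at
joint actions, monotonicity is needed only on $\Om$. The extrapolation term is
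treated as an error, so the same guarantees hold for plain gradient play. Our
argument does not decide whether extrapolation can give faster rates with
larger step sizes.

\appendix

\section{More details on the Lipschitz condition in Theorem~\ref{th:mon}}

This appendix is needed only if the initial estimates lie outside $\Om$ and
each $F_i$ is assumed to be $L$-Lipschitz only on the strip $S_i$ of
Remark~\ref{rem:Lip}. We show that \cite[Theorem~1]{TN} still holds. As in that
theorem, $F$ is monotone on $\R^n$, the sequences $\alpha_t$ and $\theta_t$ are
the powers given in Theorem~\ref{th:mon}, and $\lambda_t=(t/(t+1))^{a+b}$.
Lemma~\ref{lem:step} is unaffected.

All estimates stay in some cube $[-m,m]^n$, and $F$ is bounded on this cube.
Indeed, for $y$ in the cube choose $z\in\{\pm(m+1)\}^n$ with the signs of
$F(y)$. Then
$\sum_i|F_i(y)|\le\langle F(y),z-y\rangle\le\langle F(z),z-y\rangle$,
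and there are finitely many such $z$. Consequently, the vectors
$h^t=f(\hbx^t)-f(\bx^{t+1})$ satisfy $\|h^t\|\le H$ for a constant $H$.
Moreover, $h^0=0$ and
\[
v^t=f(\bx^{t+1})+h^t-\lambda_th^{t-1}.
\]
For $t\ge1$, both $x^{t+1}$ and row $i$ of $\bx^{t+1}$ lie in $S_i$. So
\eqref{eq:s} gives $\|f(\bx^{t+1})-F(x^{t+1})\|\le Ls_t$. For $t\ge2$ it also
gives
\[
\sqrt n\,\|x^{t+1}-x^t\|\le s_t+\|W(\bx^t-\bc(x^t))\|\le s_t+s_{t-1}.
\]
Fix $x\in\Om$, and put $u_t=\langle h^t,x^{t+1}-x\rangle$ and $C=LD+H$. Then
$u_0=0$ and $|u_t|\le HD$. The preceding relations and monotonicity give, for
$t\ge1$,
\[
\langle v^t,x^{t+1}-x\rangle\ge
\langle F(x),x^{t+1}-x\rangle+u_t-\lambda_tu_{t-1}-C(s_t+s_{t-1}).
\]
Insert this in Lemma~\ref{lem:step} and use
$2\alpha_tC(s_t+s_{t-1})\le\frac\delta4(s_t^2+s_{t-1}^2)+8C^2\alpha_t^2/\delta$.
The result is \eqref{eq:monstep} with $M=8C^2/\delta$ and the extra term
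$-2\alpha_t(u_t-\lambda_tu_{t-1})$ on the right.

Let $\omega_t=\theta_t\alpha_t=A(t+1)^{-a-b}$. Since
$\omega_t\ge\lambda_{t+1}\omega_{t+1}$,
\begin{align*}
\Big|\sum_{t=1}^k\omega_t(u_t-\lambda_tu_{t-1})\Big|
&=\Big|\omega_ku_k+\sum_{t=1}^{k-1}(\omega_t-\lambda_{t+1}\omega_{t+1})u_t\Big|\\
&\le HD\Big(\omega_1+\sum_{t\ge2}(1-\lambda_t)\omega_t\Big).
\end{align*}
The series converges because $0\le1-\lambda_t\le1/(t+1)$. Thus the numerator in
\eqref{eq:gap} grows only by a constant, and the rate is unchanged.

\section{More details on the Lipschitz condition in Theorem~\ref{th:str}}

For initial estimates outside $\Om$, a Lipschitz bound on the strips alone does
not imply \eqref{eq:TN}. Take $n=2$, $\Om_i=[0,1]$,
$J_i(x)=\frac12x_i^2+\frac K2\min\{x_i,0\}^2$ with $K>0$, and
\[
W=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
\bx^0=-\frac14\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Then $x^*=0$, the mapping $F$ is strongly monotone on $\R^2$ with $\mu=1$, and
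$L=1$ on the strips. So the step size $\alpha$ prescribed in \cite{TN} does not
depend on $K$. Since $w=1/4$ and $\|\bx^1\|^2\le1/8$, the right-hand side of
\eqref{eq:TN} at $k=1$ is at most $9/8$.

Both diagonal entries of $\hbx^1=W^2\bx^0$ equal $-3/32$. Hence both diagonal
entries of $\bx^2$ equal
$\mathcal P_{[0,1]}\{\frac3{32}(\alpha(1+K)-1)\}$, which is $1$ for large $K$.
The left-hand side of \eqref{eq:TN} is then at least $2$. Any proof of
\eqref{eq:TN} must therefore control $F_i$ beyond the strips, as
Assumption~\ref{as:Lip} does.

\end{document}
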